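# A data-rate theorem for re-encryption: The exact trade-off with encrypted history and actuator memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encrypted dynamic controller can remember its past by keeping recent ciphertexts, by having data re-encrypted, or by storing plaintext at the actuator. We determine how much of each is needed to reproduce a pre-given linear controller to accuracy $\varepsilon$, to leading order in $\log(1/\varepsilon)$. We assume that the controller is minimal, that the closed loop converges faster than the zooming-in factor $\omega\le1$, and that the exogenous signals are bounded by $\omega^t$. The trade-off depends only on $\omega$ and the moduli of the controller's poles. Each pole $\lambda$ with $|\lambda|>\omega$ supplies the equivalent of $\log_2(|\lambda|/\omega)$ re-encrypted bits per step. The lower bound holds for all nonlinear time-varying implementations with these three resources. It is attained under additively homomorphic encryption with a modulus of order $\log^2(1/\varepsilon)$, predetermined time-varying coefficients, and no recursion over ciphertexts.

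## I. Introduction

Homomorphic encryption (HE) lets a remote controller compute on measurements that it cannot read. Dynamic controllers are difficult to run in this way, because a recursion with a non-integer state matrix eventually overflows a finite message space [2].

One remedy is *re-encryption*: the key holder returns fresh encryptions of the controller's state [3] or output [4], [5]. A second remedy is to use a finite *history* of measurements, by resetting the state [6] or by approximating a stable controller with a finite impulse response (FIR) filter [7].

Feng, Ma, Kim and Xu [1], building on [10], avoid re-encryption by a third resource, *memory at the actuator*. They make all coefficients integer with the zooming-in factor of a dynamic quantizer. The three ciphertexts sent by their controller depend only on its last two incoming messages, and the actuator rebuilds the controller's state in plaintext. They compare this overhead with that of re-encryption, and suggest using more historical data.

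This comparison raises a question: at what rates can history, re-encryption and actuator memory be exchanged? In particular, how much of the controller must the actuator replicate? The works above give individual designs. The integer conversions in [8], [9] are of a different kind, since they iterate ciphertexts indefinitely. To our knowledge, no lower bound relating the three resources has been published.

We answer the question for every minimal stabilizing linear controller, under bounded exogenous signals and to leading order in the precision $L=\log_2(1/\varepsilon)$. Suppose that the controller keeps $\tau L$ steps of history, that $R$ bits per step are re-encrypted, and that the actuator stores $sL$ bits. Theorem 1 states that this is feasible if and only if $s\ge s^*(\tau,R)$, with $s^*$ given in (6).

The rate $R$ enters only through $h+R$, where $h$ is the entropy in the data-rate theorem [11], [12], evaluated for the zoomed *controller*. The reason is that an unstable mode of the controller stays bounded only because later measurements cancel it. These measurements carry $h$ bits per step about the old state. We show that the other modes can be written into this channel and read back using modular additions.

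The proof borrows the covering argument of [11], [12], random binning [13], digit-by-digit phase estimation [14], and two theorems on lattices [15], [16]. It also develops three ideas from encrypted control: time-varying integer realizations [8], restoration from lower bits [10], and integer scaling by zooming [1].

Section II formulates the problem. Section III gives the lower bound as a preliminary result, followed by the matching design. Sections IV and V contain examples and conclusions.

**Notation.** Logarithms have base 2, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. We write $\langle a\rangle$ for the representative of $a$ modulo 1 in $[-\frac12,\frac12)$. The covering radius of a lattice is the largest distance from a point of space to the lattice.

## II. Framework

### A. Preliminaries of additively homomorphic encryption

We use a cryptosystem with message space $\mathbb Z_q$ and exact decryption, such as [18]. It provides operations $\oplus$ and $\cdot$ such that, for integers $g$,
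$$\mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)\equiv\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2),\qquad \mathbf{Dec}(g\cdot\mathbf c)\equiv g\,\mathbf{Dec}(\mathbf c)\pmod q .$$
Vectors are encrypted entrywise. As in [1], the controller's coefficients are plaintexts.

### B. Problem formulation

The process and the pre-given controller are
$$x_p(t+1)=Ax_p(t)+B(u(t)+d(t)),\qquad y(t)=Cx_p(t)+v(t),\tag{1}$$
$$x(t+1)=Fx(t)+Gw(t),\qquad u(t)=Hx(t)+Jw(t),\qquad x(0)=0.\tag{2}$$
Here $x\in\mathbb R^n$, $w=(y,r)$, $r$ is a reference, and $d,v$ are disturbances. All matrices are real, with $G=[G_y\ G_r]$ and $J=[J_y\ J_r]$. The zooming variable is $l(t)=\omega^t$.

**Assumption 1.** The pair $(F,G)$ is controllable, $(F,H)$ is observable, and the spectral radius $\rho_c$ of
$$\begin{bmatrix}A+BJ_yC&BH\\ G_yC&F\end{bmatrix}$$
satisfies $\rho_c<\omega\le1$.

The data are *admissible* if $\|x_p(0)\|\le1$ and $\|d(t)\|,\|v(t)\|,\|r(t)\|\le l(t)$ for all $t$. The case $\omega=1$ describes persistent bounded signals. The case $\omega<1$ describes asymptotic stabilization.

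**Resources.** An *$(N,R,S)$-implementation*, with $N\ge1$, is a sequence of arbitrary maps
$$\big(u^a(t),\,b(t),\,\sigma(t+1)\big)=\Psi_t\big(\sigma(t);\ w(t-N),\dots,w(t);\ b(t-N),\dots,b(t-1)\big).\tag{3}$$
The actuator's register $\sigma(t)$ has $S$ bits and starts at zero. The re-encrypted bit strings $b(t)$ have predetermined lengths, and any $N$ consecutive strings contain at most $RN$ bits. Signals at negative times are zero.

Replace (2) by (3) in the loop, and let $x_p^a$ be the resulting process state. The implementation is *$\varepsilon$-accurate* if, for all admissible data and all $t\ge0$,
$$\|u^a(t)-u(t)\|\le\varepsilon l(t),\qquad \|x_p^a(t)-x_p(t)\|\le\varepsilon l(t).\tag{4}$$
A triple $(\tau,R,s)\in[0,\infty)^3$ is *achievable* if there are $\varepsilon$-accurate $(N,R,S)$-implementations, along a sequence $\varepsilon\to0$, with
$$\limsup \frac N{\log(1/\varepsilon)}\le\tau,\qquad \limsup \frac S{\log(1/\varepsilon)}\le s .$$

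**Control objectives:**

1. Determine all achievable triples.
2. Attain each of them with additive HE and a finite modulus.
3. Decide when both re-encryption and actuator memory can be removed.

## III. Controller design

### A. A preliminary result

Count the eigenvalues $\lambda$ of $F$ with multiplicity, and put
$$\nu=\#\{\lambda:|\lambda|\ge\omega\},\qquad h=\sum_{|\lambda|\ge\omega}\log\frac{|\lambda|}{\omega}.\tag{5}$$
Write the distinct moduli in $(0,\omega)$ as $\omega2^{-\mu_i}$, and let $n_i$ be the number of eigenvalues with the $i$th modulus. With $\ell_i=(1-\mu_i\tau)_+$, define
$$\begin{aligned}
s_1&=\nu+\sum_i n_i\ell_i-(h+R)\tau,\\
s_2&=\max_{D\ge0}\Big\{\sum_i n_i\min\{\mu_iD,\ell_i\}-(h+R)D\Big\},\\
s^*(\tau,R)&=\max\{s_1,s_2\}.
\end{aligned}\tag{6}$$
The function $s^*$ is nonnegative and continuous. The next result is proved in the Appendix.

**Proposition 1.** Under Assumption 1, every achievable triple satisfies $s\ge s^*(\tau,R)$.

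**Remark 1.** The term $s_1$ is a storage bound. About $(\nu+\sum n_i\ell_i)L$ bits of $x(t-N)$ still matter at time $t$, and the history can convey $(h+R)N$ of them. The term $s_2$ is a flow bound. The stable modes that outlive the history renew their content at rate $\sum_{\ell_i>0}n_i\mu_i$. Any excess over $h+R$ must pass through the actuator, even if the history has room to spare.

### B. Main result

The design has an integer precision $L$ and a range $X$, which is fixed in the proof.

**Sensor and reference provider.** Each entry of $w(t)/(Xl(t))$ is truncated to $\sum_{k=0}^L2^{-k}m_k$, with $m_k\in\{-1,0,1\}$. The vector $m(t)$ of all these digits is encrypted and sent.

**Controller.** To convey a number $\alpha\in\mathbb R/\mathbb Z$ to $\bar k$ binary places, the controller sends the ciphertexts
$$\mathbf f_k=\bigoplus_{a=0}^{N}g_{k,a}(t)\cdot\mathbf{Enc}(m(t-a))\ \oplus\ \bigoplus_{a=1}^{N}g'_{k,a}(t)\cdot\mathbf{Enc}(b(t-a)),\qquad 0\le k\le\bar k,\tag{7}$$
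together with public numbers $\theta_k(t)$. The integer rows $g,g'$ and the numbers $\theta_k$ do not depend on the data.

**Actuator.** Regarding $\sigma(t)$ as an integer in $[0,2^S)$, the actuator computes
$$f_k=\frac{\mathbf{Dec}(\mathbf f_k)}q+\theta_k(t)\sigma(t),\qquad \alpha_0=f_0,\qquad \alpha_k=\alpha_{k-1}+2^{-k}\langle f_k-2^k\alpha_{k-1}\rangle.\tag{8}$$
A fixed schedule tells it what to do with $\alpha_{\bar k}$. It either applies $4Xl(t)\langle\alpha_{\bar k}\rangle$ as an entry of $u^a(t)$, or rounds $\alpha_{\bar k}$ modulo 1 to $\bar k$ bits, which it then stores or re-encrypts.

**Lemma 1** (cf. [14]). If $|\langle f_k-2^k\alpha\rangle|\le\frac18$ for $0\le k\le\bar k$, then $|\langle\alpha_{\bar k}-\alpha\rangle|\le2^{-\bar k}/8$.

**Proof.** Let $e_k=\langle f_k-2^k\alpha\rangle$, and represent $\alpha$ by $\alpha_0-e_0$. Suppose $\alpha_{k-1}=\alpha+2^{1-k}e_{k-1}$. Since $|e_k-2e_{k-1}|\le\frac38$, the bracket in (8) equals $e_k-2e_{k-1}$. Hence $\alpha_k=\alpha+2^{-k}e_k$. ∎

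The next lemma provides a matrix-valued zooming variable.

**Lemma 2.** Let $E\in\mathbb R^{\nu\times\nu}$ with $|\det E|=1$. There are $\Omega$ with $|\det\Omega|=1$ and $c>0$ such that $\|E^t\Omega z\|\ge c$ for all integers $t\ge0$ and all $z\in\mathbb Z^\nu\setminus\{0\}$.

**Proof.** If all eigenvalues have modulus one, the real Jordan form gives $E=\Omega OU\Omega^{-1}$, where $O$ is orthogonal, $U$ is a unipotent integer matrix, and $OU=UO$. Then $\|E^t\Omega z\|\ge1/\|\Omega^{-1}\|$.

Otherwise, write $E^2=\exp Y$ with $Y$ real and of trace zero. This is possible because the square of a real invertible matrix has a real logarithm. We use the following case of the Kleinbock–Margulis theorem [15]: if $\exp Y$ has eigenvalues of two different moduli, then some unimodular lattice has a relatively compact orbit under $\{\exp(tY):t\ge0\}$ in $\mathrm{SL}_\nu(\mathbb R)/\mathrm{SL}_\nu(\mathbb Z)$. Nonzero lattice vectors are bounded away from zero along such an orbit. This proves the claim for even $t$. Odd $t$ costs at most a factor $\|E^{-1}\|$. ∎

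**Theorem 1.** Let Assumption 1 hold.

1. A triple $(\tau,R,s)$ is achievable if and only if $s\ge s^*(\tau,R)$.
2. Every achievable triple is attained by the scheme (7)–(8), with any modulus $q\ge q_0$, where $q_0=O(\log^2(1/\varepsilon))$. The quantizer never saturates.
3. For $\tau>0$, the triple $(\tau,R,0)$ is achievable if and only if
$$h+R\ \ge\ \max\Big\{\frac{\nu+\sum_in_i\ell_i}{\tau},\ \sum_{i:\,\mu_i\tau<1}n_i\mu_i\Big\}.\tag{9}$$
If (9) is strict, the scheme needs no register at all, that is, $S=0$.

**Proof.** Necessity is Proposition 1. The function maximized in $s_2$ is concave and vanishes at $D=0$, so (9) is equivalent to $s^*=0$. It remains to construct the scheme.

Divide all signals by $l(t)$, and divide $A,B,F,G$ by $\omega$. We may then assume $\omega=1$. Choose coordinates in which $F$ is block diagonal, with a block $F_u$ for the eigenvalues of modulus at least one, a block $F_i$ for each modulus $2^{-\mu_i}$, and a nilpotent block. Then
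$$\|F_u^{-t}\|,\quad 2^{\mu_it}\|F_i^t\|,\quad 2^{-\mu_it}\|F_i^{-t}\|\quad\text{grow at most polynomially in }t.\tag{10}$$
Empty blocks are omitted.

Suppose that errors of norm at most $e\le1$ are added to both equations in (2). By Assumption 1, all signals in the loop change by $O(e)$. Choose $X$ so that, for all such errors and all admissible data,
$$\|x(t)\|\le X,\qquad\|w(t)\|\le X,\qquad\|Hx(t)+Jw(t)\|+1\le X.\tag{11}$$

Let $\tau>0$. Fix an integer $\kappa\ge1$, with $\kappa>\nu\mu_i/h$ for all $i$ if $h>0$. Fix an integer $M\ge1$, let $L$ be large, and put
$$P=\kappa\Big\lceil\frac{\tau L}{\kappa M}\Big\rceil,\qquad N=(M+1)P,\qquad R'=\lfloor RP\rfloor .$$
*Block $j$* is the time interval $[jP,(j+1)P)$, and $m_j$ collects its $O(L^2)$ digits. The symbol $\gamma$ denotes constants that depend on neither $M$ nor $L$. Terms $O(\cdot)$ and $o(L)$ may depend on $M$, and are uniform in $j$.

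**Step 1: An integer model of the controller.** This model serves only to define the coefficients in (7). No device runs it. Let $\hat w(t)$ be the truncated input. Let $\Gamma_um_j$ and $\Gamma_im_j$ be the contributions of $\hat w$ in block $j$ to the components of the state at time $(j+1)P$.

*Unstable and marginal modes.* Apply Lemma 2 to $E=2^{-h/\nu}F_u$, and define
$$\Omega_{-M}=2^{-L}\Omega,\qquad \Omega_{j+1}=F_u^P\Omega_j/p_j .$$
Then $\Omega_j=2^{-L}\eta_jE^{(j+M)P}\Omega$, where $\eta_{-M}=1$ and $\eta_{j+1}=\eta_j2^{hP/\nu}/p_j$. Take $p_j=1$ if $h=0$. Otherwise, take a prime $p_j$ between $\eta_j2^{hP/\nu}$ and twice that number. In both cases $\eta_j\in[\frac12,1]$, which has three consequences.

- **(a)** The lattice $\Omega_j\mathbb Z^\nu$ has covering radius $O(2^{-L})$, by Lemma 2 and Minkowski's second theorem.
- **(b)** For every $\varrho>0$, it has $O((2^L\varrho)^\nu)$ nonzero points of norm at most $\varrho$. Indeed, there are none if $\varrho<c2^{-L-1}$, and otherwise a packing bound applies.
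- **(c)** $(p_j\cdots p_{j+k-1})^\nu\ge2^{hPk-\nu}$.

By (a), there is an integer matrix $\Gamma^{(j)}$ such that the columns of $\Omega_{j+1}\Gamma^{(j)}-\Gamma_u$ are $O(2^{-L})$. Also by (a), we can fix representatives of $\mathbb Z^\nu/p_j\mathbb Z^\nu$ whose images under $\Omega_{j+1}$ are $O(p_j2^{-L})$.

*Stable modes.* Put $W_i=F_i^{P/\kappa}$ and $D_i=\lceil\ell_iM/(\mu_i\tau)\rceil$. Then
$$\mu_iP(M+D_i)\ge L,\qquad \mu_iPD_i\le\ell_iL+\gamma P.\tag{12}$$
Starting from $\Gamma_i$, repeatedly multiply by $W_i^{-1}$ and split off the nearest integer matrix. This gives
$$\Gamma_i=\sum_{a=1}^{\kappa D_i}W_i^a\Gamma_{i,a}+W_i^{\kappa D_i}\Gamma_i',$$
where the $\Gamma_{i,a}$ have integer entries of size $O(\|W_i^{-1}\|)$, and $\Gamma_i'$ has bounded entries.

The integer model has state $\zeta_j=(z_j,\xi(j))$, which is zero for $j\le0$, and dynamics
$$\begin{aligned}
z_{j+1}&=p_jz_j+\Theta_j\xi(j)+\Gamma^{(j)}m_j,\\
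\xi_{i,a}(j+1)&=\xi_{i,a-\kappa}(j)+\Gamma_{i,a}m_j,\qquad 1\le a\le\kappa D_i .
\end{aligned}\tag{13}$$
Here $\xi_{i,a}=0$ for $a\le0$. The columns of $\Theta_j$ will be chosen among the representatives fixed above. This term writes the stable modes into the low-order digits of the unstable ones. The dimension of $\zeta_j$ does not depend on $L$. By (10), the entries of $\xi_{i,a}$ are bounded by some $\beta_i=2^{\mu_iP/\kappa+o(L)}$.

Define $\hat x(0)=0$ and $\hat x(t+1)=F\hat x(t)+G\hat w(t)$, except that $\hat x_u(jP)$ is reset to $\Omega_jz_j$. The jump at time $(j+1)P$ is
$$\Omega_{j+1}\Theta_j\xi(j)+(\Omega_{j+1}\Gamma^{(j)}-\Gamma_u)m_j .$$
Therefore, as long as $\|w\|\le X$,
$$\|\hat x(t+1)-F\hat x(t)-Gw(t)\|\le2^{-L+\gamma P}.\tag{14}$$

Next, write $\hat x_i(jP)=\sum_aW_i^a\xi_{i,a}(j)+W_i^{\kappa D_i}\Delta_j$. By (13),
$$\Delta_{j+1}=W_i^\kappa\Delta_j+\sum_{a=1}^{\kappa}W_i^a\xi_{i,\kappa(D_i-1)+a}(j)+\Gamma_i'm_j .$$
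Since $\|W_i\|\le\frac12$ for large $L$, we get $\|\Delta_j\|\le2^{\gamma P}$. By (10) and (12), the effect of $\Delta_j$ after $M$ or more further blocks is at most $2^{-L+\gamma P}$. The old nilpotent component has no effect by then.

For $t$ in block $j$, call a real linear function of $\zeta_{j-M}$ and $m((j-M)P),\dots,m(t)$ a *window form*. We have shown:
$$\text{each entry of }H\hat x(t)+Jw(t)\text{ is within }2^{-L+\gamma P}\text{ of a window form}.\tag{15}$$

**Step 2: Checksums that identify the old state.** We will choose real vectors $c_j,c_j'$. At time $jP$ the actuator will re-encrypt the bits of an $R'$-bit integer $b_j$. During block $j$ it will hold an $S$-bit integer $\sigma_j$. These are to satisfy
$$|\langle2^{-R'}b_j-c_j^T\zeta_j\rangle|\le2^{-R'},\qquad|\langle2^{-S}\sigma_j-c_j'^T\zeta_{j-M}\rangle|\le2^{-S}.\tag{16}$$

Let $\bar n=\dim\zeta_j+M+1$ and $K=8\bar n^{3/2}$. For a vector $\zeta^0$, let $\zeta^k=(z^k,\xi^k)$ be the solution of (13) with zero input, started from $\zeta^0$ at block $j-M$. Call a nonzero integer vector $\zeta^0$ *confusable at $j$* if
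$$\begin{gathered}
\|\Omega_jz^M\|<KX,\qquad \|\xi^0_{i,a}\|_\infty<K\beta_i\quad\text{for all }i,a,\\
|\langle c_{j-M+k}^T\zeta^k\rangle|<K2^{-R'}\quad(0\le k<M),\qquad|\langle c_j'^T\zeta^0\rangle|<K2^{-S}.
\end{gathered}\tag{17}$$
We show that $\Theta_j,c_j,c_j'$ can be chosen so that no vector is confusable at any $j\ge0$.

Draw each column of each $\Theta_j$ uniformly from its set of representatives. Draw $c_j,c'_j$ uniformly from the unit torus. All draws are independent.

Fix $j$ and a vector $\xi^0$ within the bounds in (17). Let $D$ be the first $k$ with $\xi^k=0$, or $M$ if that is smaller. Fix also a value $z^*$ for $z^D$. We claim that an integer $z^0$ leading to $z^D=z^*$ exists with probability at most $2^{\nu-hPD}$. It is clearly unique if it exists.

The claim is trivial for $h=0$. For $h>0$, the choice of $\kappa$ makes every $K\beta_i$ smaller than every $p_j$. So for $k<D$, the vector $\xi^k$ is nonzero modulo $p=p_{j-M+k}$, and $\Theta_{j-M+k}\xi^k$ is uniform modulo $p$. Solve backwards:
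$$z^k=(z^{k+1}-\Theta_{j-M+k}\xi^k)/p .$$
Each step gives an integer vector with conditional probability $p^{-\nu}$. The claim follows from (c).

Given all the $\Theta_j$, the pair $(\xi^0,z^*)$ determines $\zeta^0$. Each checksum of a nonzero $\zeta^k$ is then uniform modulo 1, independently of the others. We apply a union bound over $(\xi^0,z^*)$ in two cases.

*Case 1: $z^*=0$ and $\xi^D=0$.* Here $D\ge1$, and $\zeta^k\ne0$ for $k<D$. For each $i$, only $n_i\kappa\min\{D,D_i\}$ entries of $\xi^0$ can be nonzero. For each $D$, the expected number of confusable vectors is thus at most $2^{e_D}$, where, by (12),
$$e_D=\sum_in_i\mu_iP\min\{D,D_i\}-(h+R)PD-S+o(L)\le s_2L-S+\gamma P.\tag{18}$$

*Case 2: $(z^*,\xi^D)\ne0$.* Now $\zeta^k\ne0$ for all $k\le M$. If $D<M$, then $z^*\neq0$, and $z^M$ is $z^*$ times $M-D$ consecutive factors $p$. By (b) and (c), the first condition in (17) leaves $O(2^{\nu L-hP(M-D)})$ values of $z^*$. This count also holds for $D=M$. Multiply it by the number of vectors $\xi^0$ and by the probabilities above. The expected number of confusable vectors is at most $2^{e'}$, where
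$$e'=\nu L+\sum_in_i\mu_iPD_i-(h+R)PM-S+o(L)\le s_1L-S+\gamma P.\tag{19}$$

Take $S=\lceil s^*L+(\gamma+1)P\rceil$, with $\gamma\geq 0$ valid in both (18) and (19). The probability that some vector is confusable at $j$ then tends to zero as $L\to\infty$, uniformly in $j$.

If (9) is strict, the same holds with $S=0$ and $M$ large. Indeed, $s_1<0$ and $P/L\to\tau/M$ in (19). In (18), $D_i=0$ whenever $\ell_i=0$, so
$$e_D\le-PD\Big(h+R-\sum_{\ell_i>0}n_i\mu_i\Big)+o(L).$$

The bad event at $j$ is independent of the family of bad events at distance $M$ or more. The local lemma [17] states that finitely many events can all be avoided if each has probability at most $1/(4k)$ and is mutually independent of all but at most $k$ others. We apply it with $k=2M$. The bad events are open subsets of a compact product space, so one choice avoids all of them. Fix that choice.

**Step 3: Decoding by modular additions.** We prove the following statement. Let $t$ be in block $j$, and let $\varphi$ be a window form. There are data-independent coefficients in (7)–(8) whose result $f$ satisfies
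$$|\langle f-\varphi\rangle|\le\tfrac18\tag{20}$$
whenever $\|\Omega_jz_j\|\le X$ and (16) holds for $b_{j-M},\dots,b_{j-1}$ and $\sigma_j$.

Consider the linear map
$$V(\zeta^0,\pi)=\Big(\frac{\Omega_jz^M}X,\ \Big(\frac{\xi^0_{i,a}}{\beta_i}\Big)_{i,a},\ \big(2^{R'}(c_{j-M+k}^T\zeta^k+\pi_k)\big)_{k<M},\ 2^S(c_j'^T\zeta^0+\pi_M)\Big).$$
If $R=0$ or $S=0$, omit the corresponding entries of $V$ and $\pi$. The map is invertible, since one recovers $\xi^0$, then $z^0$, then $\pi$. Its values at integer arguments therefore form a full lattice $\mathcal L$ of dimension at most $\bar n$.

Every nonzero vector of $\mathcal L$ has norm at least $K$. For $\zeta^0\ne0$ this is Step 2. For $\zeta^0=0$ it holds because the retained factors $2^{R'}$ and $2^S$ exceed $K$.

Banaszczyk's theorem [16] states that, in dimension $k$, the shortest nonzero length in a lattice times the covering radius of its dual is at most $k/2$. Write the part of $\varphi$ involving $\zeta_{j-M}$ as $\psi^TV(\zeta_{j-M},\pi)$, identically in $\pi$. Subtracting a dual lattice vector from $\psi$ does not change this value modulo 1 when $\pi$ is integer. We may thus assume $\|\psi\|\le\bar n/(2K)$.

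For $\zeta^0=\zeta_{j-M}$, each $\zeta^k$ equals $\zeta_{j-M+k}$ minus a linear function of the digits in the window. Substitute this into $V$. Then replace $z_j$ and $\xi^0$ by zero in the first two groups of entries. In the other entries, choose the integers $\pi$ according to (16) and replace the scaled checksums by $b_{j-M+k}$ and $\sigma_j$. The result $\hat V$ is a fixed linear function of the digits, the re-encrypted bits and $\sigma_j$, and $\|V-\hat V\|\le\sqrt{\bar n}$.

Hence, modulo 1, $\varphi$ is within $\bar n^{3/2}/(2K)=\frac1{16}$ of a linear function of available data. Round the coefficient of $\sigma_j$ to $S+4$ binary places, and all other coefficients to multiples of $1/q$. Each of these two operations costs at most $\frac1{32}$, provided that
$$q\ge q_0:=16\big[(N+1)(L+1)\dim w+RN\big].\tag{21}$$
This proves (20).

**Step 4: The closed loop.** Apply (20) to $\varphi,2\varphi,\dots,2^{\bar k}\varphi$. By Lemma 1, the actuator can read any window form modulo 1 with error at most $2^{-\bar k}/8$. In block $j$ it reads:

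- at every step, the forms in (15) divided by $4X$, with $\bar k=L$;
- at the first step, $c_j^T\zeta_j$, with $\bar k=R'$;
- at the last step, $c_{j+1}'^T\zeta_{j+1-M}$, with $\bar k=S$.

The last two are window forms by (13), and rounding them gives (16). Initially, (16) holds with zero values.

Now use induction on $t$. Suppose that, before time $t$, the checksums were correct and $(\hat x,u^a)$ satisfied (2) with errors at most $2^{-L+\gamma P}$. This is less than one for large $M$ and $L$. Then (11) holds for $\hat x$ and $w$ up to time $t$. So the quantizer is not saturated, and Step 3 applies.

By (11), the forms giving the control input lie in $[-\frac14,\frac14]$, so their values modulo 1 determine them. Thus (14) and (15) give the error bounds at time $t$, and the new checksums are correct. This completes the induction.

The scheme is therefore $\varepsilon$-accurate with $\varepsilon=2^{-L+\gamma P}$. It uses data of age at most $N$, and it re-encrypts $(M+1)R'\le RN$ bits in any $N$ steps. Since $P/L\to\tau/M$, a diagonal sequence with $L\to\infty$ and $M\to\infty$ attains $(\tau,R,s^*)$. Along it, (21) is $O(\log^2(1/\varepsilon))$. The case $\tau=0$ follows by letting $\tau\downarrow0$ and using the continuity of $s^*$. ∎

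**Remark 2.** The coefficients can be made eventually periodic, so a finite table suffices. For each $j$, consider the pairs (all stored digits and bits, $\hat x$) that occur at time $jP$ along inputs respecting (11). The first component ranges over a finite set, and the second over a ball. Hence there are $j_1<j_2$ such that every pair at $j_2$ has a counterpart at $j_1$ with the same first component and with $\hat x$ within $2^{-L}$. Returning from $j_2$ to $j_1$ in the schedule adds only $2^{-L}$ to (14).

**Discussion on the overheads.** Three consequences of Theorem 1 bear on the comparison in [1].

*Short history forces replication.* For every fixed $R$, $s^*(0,R)$ is the number of nonzero poles. With $o(L)$ steps of history and a bounded re-encryption rate, the actuator must store one full word for each of them.

*Few re-encrypted bits suffice.* The designs in [3]–[5] re-encrypt full words, of order $L$ bits, at every step. With a history of order $L$, a rate independent of the precision suffices, and (9) gives its least value.

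*Instability can replace both.* The triple $(\tau,0,0)$ is achievable for some finite $\tau$ if and only if $h>0$ or $\nu=0$. When $R=0$ and (9) is strict, (7) is a bank of time-varying FIR filters modulo $q$ feeding a memoryless actuator, and yet it reproduces a controller for which $F/\omega$ is unstable.

The theorem counts stored and re-encrypted plaintext bits. It does not minimize arithmetic or ciphertext traffic: the scheme sends $O(L)$ small words per signal. Also, for $\omega<1$ admissible references decay, so exact tracking of a nonzero constant reference is not claimed.

## IV. Numerical examples

We evaluate (6) and (9). No simulation is involved.

Consider the batch reactor controller in [1], for which $\rho_c=0.8655$ is reported. It is minimal, and its poles are approximately $1.332$, $0.548$, $-0.099$ and $0.079$. For $\omega=1$ we have $\nu=1$, $h\approx0.414$, and $\mu_i\approx0.869,\ 3.33,\ 3.66$.

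**Table I. Least resources for the batch reactor controller**

| History $\tau$ | Actuator words $s$ when $R=0$ | Re-encrypted bits per step when $s=0$ |
|---|---|---|
| 0 | 4 | no finite rate |
| 0.5 | 1.36 | 2.72 |
| 1 | 0.72 | 0.72 |
| 2 | 0.17 | 0.09 |
| 2.42 | 0 | 0 |

Asymptotically, 2.42 stored samples per bit of precision remove both re-encryption and actuator memory. Zooming with $\omega=0.9$ lowers this number to 1.77.

Two further examples use $\omega=1$ and $R=0$, in any loop satisfying Assumption 1.

A single integrator has $s^*=1$ for every $\tau$. A controller with poles $1$ and $2$ has $s^*=(2-\tau)_+$. The unstable pole thus carries the integrator's memory once $\tau\ge2$.

For the poles $2$ and $\pm0.6$, the storage bound $s_1$ vanishes at $\tau\approx1.21$. The flow bound $s_2$ remains positive until $\tau\approx1.36$. Both terms in (6) are therefore needed.

## V. Conclusions

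For minimal stabilizing linear controllers with bounded exogenous signals, we determined the leading-order trade-off between encrypted history, re-encryption and actuator memory. It depends only on the moduli of the zoomed poles, and additive HE attains it. The construction relies on existence theorems. Explicit coefficients and the lower-order terms that matter at practical precisions remain to be found.

## Appendix

**Proof of Proposition 1.** Normalize to $\omega=1$ and split $F$ as in (10). Consider $\varepsilon$-accurate implementations with $L=\log(1/\varepsilon)\to\infty$, $N\le(\tau+o(1))L$ and $S\le(s+o(1))L$.

*Experiments.* We can feed a chosen sequence $w$ to (3) by taking $x_p(0)=0$, $d(t)=-u^a(t)$ and $(v(t),r(t))=w(t)$, which gives $x_p^a\equiv0$. Let $x$ be the controller state of the nominal loop (1)–(2) under the same data. As long as the data are admissible, (4) gives $\|x_p(t)\|\le\varepsilon$, and hence
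$$x(t+1)=Fx(t)+Gw(t)+O(\varepsilon),\qquad u^a(t)=Hx(t)+Jw(t)+O(\varepsilon).\tag{22}$$
Equation (22) at time $t$ uses $d$ only before time $t$. So there is $c_0>0$ such that, by induction, the data remain admissible while $\|x(t)\|,\|w(t)\|\le c_0$. We may choose $w(t)$ knowing $x(t)$.

*Steering.* Fix $\delta\in(0,1)$. We have $|\det F_u^P|=2^{hP}$, and $\|F_u^{-P}\|$ grows at most polynomially. Hence there is a constant $P\ge n$ such that the image of the unit ball under $F_u^P$ is covered by at most $2^{(h+\delta)P}$ balls of radius $\frac14$. Divide time into blocks of this length. By controllability, any vector can be added to the state at the end of a block, using inputs that depend linearly on that vector.

Let $\varrho>0$, and suppose $\|x_u\|\le\varrho$ at the start of a block. Select a ball of the cover that contains $F_u^Px_u/\varrho$, and call its index the *label* of the block. Subtract $\varrho$ times its center from $x_u$, and add a *message* of norm at most $\varrho/2$ to $x$. In the first block, add only the message.

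For small $\varepsilon$, this keeps $\|x_u\|\le\varrho$ at all block boundaries. The other components and the inputs stay $O(\varrho)$. Fix $\varrho$, independently of $\varepsilon$, so that $\|x\|,\|w\|\le c_0$ throughout. The input in a block is determined by its label and its message.

*Comparison.* Suppose that two experiments have the same inputs on $[t_0,t_0+N+n)$, the same strings $b$ on $[t_0,t_0+N)$, and the same $\sigma(t_0+N)$. By (3), their outputs agree on $[t_0+N,t_0+N+n)$. By (22) and observability, their states at $t_0+N$ differ by $O(\varepsilon)$. Solving (22) backwards and using (10), their states $x,x'$ satisfy
$$\|x_u(t_0)-x_u'(t_0)\|\le2^{-L+o(L)},\qquad\|x_i(t_0)-x_i'(t_0)\|\le2^{-\ell_iL+o(L)}\quad(\ell_i>0).\tag{23}$$

*The bound $s\ge s_1$.* Send one message, in the first block. Choose it from a grid with spacing $2^{-(1-\delta)L}$ in $x_u$, and spacing $2^{-(\ell_i-\delta)L}$ in each $x_i$ with $\ell_i>\delta$. Its other components are zero. The state $x(P)$ equals the message up to $O(\varepsilon)$.

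By (23), the message is determined by $\sigma(P+N)$, the strings on $[P,P+N)$, and the labels of the blocks meeting $[P,P+N+n)$. Counting these records gives
$$\Big(\nu+\sum_in_i\ell_i-n\delta-o(1)\Big)L\le S+RN+(h+\delta)(N+n+P).$$
Let $L\to\infty$, and then $\delta\to0$.

*The bound $s\ge s_2$.* Fix $D>0$, and put $g_i=\min\{\mu_iD,\ell_i\}$ and $T=P\lceil DL/P\rceil$. Send $U$ messages, in the blocks ending at $T,2T,\dots,UT$. Choose each from a grid with spacing $2^{-(g_i-\delta)L}$ in each $x_i$ with $g_i>\delta$. The other components are zero. The steering does not affect $x_i$ at block boundaries. So, by (10), $x_i(kT)$ is within $2^{-g_iL+o(L)}$ of the $i$th component of the $k$th message.

Record all labels and strings before time $UT+N+n$, and the $U$ register values $\sigma(kT+N)$. Suppose that two different message sequences give the same record, and let $k$ be the last index at which they differ. Their inputs agree on $[kT,UT+N+n)$, so (23) applies with $t_0=kT$. The $k$th messages then differ by less than the grid spacing in every component, which is a contradiction.

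The record therefore determines all the messages, once $L$ exceeds a threshold that does not depend on $U$. An interval of length $t$ contains at most $R(t+N)$ re-encrypted bits, so
$$U\Big(\sum_in_ig_i-n\delta-o(1)\Big)L\le US+(h+R+\delta)(UT+2N+n+P).$$
Divide by $UL$. Let $U\to\infty$, then $L\to\infty$, then $\delta\to0$. We obtain $s\ge\sum_in_ig_i-(h+R)D$ for every $D>0$. The case $D=0$ is trivial. ∎
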